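# Exact Minimax Design of Spillover Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borusyak, Hull and Munro (2026) find the design and recentered instrument that minimize an approximation to the worst-case variance of a spillover estimate. I solve the underlying problem: finite-sample mean squared error, minimized over all designs and all estimators. Reweighting any design by the squared first stage turns the approximate variance into a true error bound, and this yields the minimax risk for every network. Their solution is exactly minimax when total exposure is controlled for. Gaussian rounding with a rejection step comes within a factor $\pi/2$ of the minimax risk in polynomial time, and any smaller factor is NP-hard to guarantee. I also remove the sparsity assumption from their central limit theorem.

## 1 Introduction

Spillover experiments are often small. An intervention may be randomized over a few dozen schools or villages, and the network linking them leaves even fewer independent sources of variation. A researcher planning such a study needs to know how much precision is available, and how to obtain it, in the sample at hand.

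Borusyak, Hull and Munro (2026, henceforth BHM) address this question in a linear exposure model, with a Schatten-$p$ bound on the second moments of the errors. Their Theorem 1 and Proposition 1 give the best recentered instrumental variable (IV) estimator and the best design. Their criterion is an approximate variance, which replaces the random first stage by its expectation. This leaves the actual risk undetermined. Indeed, a design can be optimal for their criterion while every estimator has infinite worst-case risk under it.

This paper characterizes the exact minimax risk over all designs and estimators, including nonlinear and biased ones. The main tool is to *tilt* a design, multiplying the probability of each assignment by its squared first stage. The true mean squared error under the tilted design never exceeds the approximate variance under the original one. A matching lower bound identifies the minimax risk and forces the first stage to be nonrandom at the optimum. When exposure is a share of treated neighbors and the model has an intercept, it follows that BHM's optimal estimator is exactly unbiased and exactly minimax.

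I next determine how closely the optimum can be approached in polynomial time. Tilted Gaussian rounding is within $\pi/2$ of the exact minimax risk and needs fewer than 2.5 draws on average. No efficient method has a better guarantee unless NP = RP. This holds for each rational $p$, including $p=1$, where the relaxed problem has a closed form. Finally, I prove asymptotic normality under spectral conditions that are implied by BHM's assumptions and allow dense networks.

These results relate first to work on minimax experiments. Li (1983) and Hooper (1989) prove minimax properties of randomized classical designs. Under interference, Kandiros, Harshaw and Sävje (2026) bound minimax rates for arbitrary neighborhood effects and conjecture that sharper analyses are computationally hard. Karwa and Airoldi (2026) study minimax problems for general exposure mappings, and Delarue and Lobel (2026) optimize a class of linear estimators under Bernoulli assignment. BHM's model is more structured than these three, which permits both an exact value and an exact computational threshold.

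The statistical argument has two precedents. Sampling in proportion to a denominator is the device of Lahiri (1951) for unbiased ratio estimation, and of volume sampling (Dereziński and Warmuth, 2017). I use the square of the denominator to control the second moment. The constancy of the optimal first stage is a form of Kiefer's (1974) equivalence theorem.

The computational results build on Gaussian rounding (Goemans and Williamson, 1995; Nesterov, 1998), used in design by Guo, Liang and Toulis (2025) and Thiyageswaran et al. (2026). BHM prove the factor $\pi/2$ for their approximate criterion but give no converse. Zhang (2022) proves hardness for a different design problem, covariate balancing. Closest is Briët, Regev and Saket (2017), whose theorem on the little Grothendieck problem corresponds to $p=\infty$. I use their analysis, and reach the finite $p$ that BHM recommend by adding an idea from zero-knowledge proofs (Kilian, Petrank and Tardos, 1997).

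Section 2 gives the exact theory, Section 3 treats computation and inference, and Section 4 concludes. Proofs are in Appendix A.

## 2 Theory

### 2.1 Setting

An assignment $g\in\{0,1\}^K$ is drawn from a design $\delta$. The $N$ outcomes follow

$$y=\beta x+R\gamma+\varepsilon,\qquad x=Wg. \tag{1}$$

The exposure matrix $W$ and the controls $R$ (possibly none) are known, and $(\beta,\gamma)$ is unrestricted. The errors are independent of $g$ and have any distribution satisfying

$$\|\mathbb E[\varepsilon\varepsilon']\|_p\le\rho:=N^{1/p}\sigma^2, \tag{2}$$

where $\|\cdot\|_p$ is the Schatten norm and $p\in[1,\infty]$. Let $M_R$ project off the columns of $R$, write $\bar x=M_Rx$, and assume $M_RW\ne0$. Put $\alpha=p/(p+1)$, with $\alpha=1$ for $p=\infty$. Zero and negative powers of a positive semidefinite matrix are taken on its column space.

An estimator is any function $T(g,y)$, possibly randomized. Define

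$$\mathcal R(\delta,T)=\sup\mathbb E[(T-\beta)^2],\qquad \mathcal R(\delta)=\inf_T\mathcal R(\delta,T),\qquad \mathcal R^*=\inf_\delta\mathcal R(\delta),$$

where the supremum is over $(\beta,\gamma)$ and the distributions in (2).

An instrument is a function $z(g)\in\mathbb R^N$ with $R'z=0$, and it gives $\hat\beta[z]=z'y/z'x$. It is recentered if $\mathbb E_\delta z=0$. BHM minimize the worst case of the approximate variance $\mathrm{Var}[z'\varepsilon]/\mathbb E_\delta[z'x]^2$ over recentered instruments. By their Theorem 1, with controls as in their Appendix B.8, the value is

$$V^{\rm rec}(\delta)=\rho\,\big(\operatorname{tr}(\mathrm{Var}_\delta[\bar x]^\alpha)\big)^{-1/\alpha},$$

attained by $z=\mathrm{Var}_\delta[\bar x]^{\alpha-1}(\bar x-\mathbb E_\delta\bar x)$. Their optimal design minimizes $V^{\rm rec}$.

### 2.2 Optimal Design and Estimator

**Tilting.** Given a design and an instrument whose first stage $Q=z'x$ has nonzero mean, define

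$$\delta^z(g)=\delta(g)\,Q(g)^2/\mathbb E_\delta[Q^2].$$

**Proposition 1.** *For every $(\beta,\gamma)$ and every error distribution,*

$$\mathbb E_{\delta^z}\big[(\hat\beta[z]-\beta)^2\big]\le\frac{\mathbb E_\delta[(z'\varepsilon)^2]}{\mathbb E_\delta[Q^2]}\le\frac{\mathbb E_\delta[(z'\varepsilon)^2]}{\mathbb E_\delta[Q]^2}.$$

*The first inequality is an equality if $z=0$ whenever $Q=0$.*

For a recentered instrument, the right side is the approximate variance. Every value of BHM's criterion is therefore a true error bound for a related design. Intuitively, an assignment with a weak first stage inflates the squared error by $1/Q^2$, and tilting makes it rarer by the same factor.

**The Minimax Risk.** Let

$$S_\delta=\mathbb E_\delta[\bar x\bar x'],\qquad J_\delta=\operatorname{tr}(S_\delta^\alpha),\qquad V(\delta)=\rho J_\delta^{-1/\alpha},\qquad z_\delta=S_\delta^{\alpha-1}\bar x.$$

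BHM's Appendix B.2 obtains these uncentered formulas for an approximate mean squared error within the IV class. The main result shows that they govern the exact risk of all estimators.

**Theorem 1.** *Let $p\in[1,\infty]$. For a design with $S_\delta\ne0$, write $z=z_\delta$ and $Q=z'x\ge0$.*

*(a) $\mathcal R(\delta)\ge V(\delta)\,\mathbb E_\delta[Q]\,\mathbb E_\delta[1/Q]\ge V(\delta)$.*

*(b) $\mathcal R(\delta^z,\hat\beta[z])=V(\delta)\,\mathbb E_\delta[Q]^2/\mathbb E_\delta[Q^2]\le V(\delta)$.*

*(c) The minimax risk over all designs and estimators is*

$$\mathcal R^*=N^{1/p}\sigma^2\Big(\max_\delta\operatorname{tr}\big(S_\delta^{p/(p+1)}\big)\Big)^{-(p+1)/p}.$$

*Under any maximizer $\delta^*$, the first stage equals $J_{\delta^*}$ with probability one, and the pair $(\delta^*,\hat\beta[z_{\delta^*}])$ attains $\mathcal R^*$.*

When the first stage is random, $V(\delta)$ strictly understates the risk of $\delta$ and strictly overstates that of its tilt. Such a design cannot be optimal. The proof does not use linearity of $x$ in $g$, so it also covers nonlinear exposure formulas.

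The comparison with recentered IV depends on whether total exposure $W\mathbf 1$ is controlled for.

**Corollary 1.** *If $W\mathbf 1\in\operatorname{Col}(R)$, then $\mathcal R^*=\min_\delta V^{\rm rec}(\delta)$, and every BHM-optimal design is minimax together with its instrument. The estimator is unbiased for each fixed $\varepsilon$, and its variance equals its approximate variance. If $W\mathbf 1\notin\operatorname{Col}(R)$, then $\mathcal R^*<\min_\delta V^{\rm rec}(\delta)\le4\mathcal R^*$.*

### 2.3 Special Cases

**No Spillovers.** Take $W=I$ and no controls. Independent fair coins are optimal for BHM's criterion, with value $4\sigma^2/N$. Since $g=0$ has positive probability, Theorem 1(a) gives $\mathcal R(\delta)=\infty$. Tilting with $z=g-\frac12\mathbf 1$ weights each assignment by the squared number of treated units. By Proposition 1, the same estimator then has risk at most $4\sigma^2/(N+1)$.

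**Group Averages.** Let exposure be the treated share in one's group, with an even number $n$ of equal groups and an intercept. Every $S_\delta$ has rank at most $n-1$ and trace at most $N/4$. Treating a random half of the groups attains both bounds with equal nonzero eigenvalues, so by concavity it maximizes $J_\delta$. Hence

$$\mathcal R^*=\frac{4\sigma^2}{N}\Big(\frac N{n-1}\Big)^{1/p},$$

and the difference in means is minimax among all estimators.

### 2.4 Multiple Exposures

Replace $R$ in (1) by a known matrix $H(g)$, which may include direct treatment and other exposures. Let $\mathcal O=\{\Omega\succeq0:\|\Omega\|_p\le\rho\}$ and

$$\mathcal A(g)=\{a:a'x(g)=1,\ H(g)'a=0\},\qquad v_\Omega(g)=\inf_{a\in\mathcal A(g)}a'\Omega a,$$

with $\inf\emptyset=\infty$.

**Theorem 1′.** *For every design, $\mathcal R(\delta)=\max_{\Omega\in\mathcal O}\mathbb E_\delta[v_\Omega(g)]$. Moreover, $\mathcal R^*=\max_{\Omega\in\mathcal O}\min_g v_\Omega(g)$.*

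Here the approximate variance need not be attainable. Take one outcome, $x=g_1$, and $H(g)=\sum_{k>1}n_kg_k-n_1g_1$ for positive integers $n_k$. BHM's two-exposure criterion is finite. Yet $\mathcal R^*$ is finite only if some subset of $n_2,\dots,n_K$ sums to $n_1$. The rest of the paper concerns model (1).

## 3 Feasible Designs and Inference

### 3.1 The Relaxed Problem

Introduce signs $s=(s_0,\dots,s_K)$, set $g_k=(1+s_0s_k)/2$, and let

$$A=\tfrac12M_R\,[\,W\mathbf 1,\ W\,].$$

Then $As=s_0\bar x$, so $S_\delta=A\,\mathbb E[ss']A'$. The extra column gives the uncentered problem the same form as BHM's. Relaxing $\mathbb E[ss']$ to an arbitrary correlation matrix gives

$$\bar J=\max\{\operatorname{tr}((ACA')^\alpha):C\succeq0,\ C_{kk}=1\}\ \ge\ \max_\delta J_\delta. \tag{3}$$

Zero columns of $A$ receive independent fair signs and are omitted below. For $p<\infty$, BHM's Proposition 3 finds by convex optimization a positive diagonal matrix $D$ of trace one such that

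$$C=\frac{D^{-1/2}M^pD^{-1/2}}{\operatorname{tr}(M^p)},\qquad M=D^{-1/2}A'AD^{-1/2}, \tag{4}$$

solves (3). For $p=\infty$, let $C$ be any solution.

### 3.2 Feasible Implementation

Gaussian rounding draws $\xi\sim\mathcal N(0,C)$ and sets $s_k=\operatorname{sign}\xi_k$. Its exposure matrix $S_\delta$ is $S=A\Gamma A'$, where $\Gamma=\frac2\pi\arcsin C$ entrywise. With $J=\operatorname{tr}(S^\alpha)$, the tilted procedure is:

1. Draw $g$ by Gaussian rounding, and compute $z=S^{\alpha-1}\bar x$ and $Q=z'x$.
2. Keep $g$ with probability $\big(2Q/(\pi J)\big)^2$. Otherwise return to step 1.
3. Run the experiment and report $\hat\beta=z'y/Q$.

**Theorem 2.** *For all $W$, $R$ and $p$, the probability in step 2 is at most one, the expected number of draws is at most $\pi^2/4$, and*

$$\sup\mathbb E[(\hat\beta-\beta)^2]\le\rho J^{-1/\alpha}\le\frac\pi2\,\mathcal R^*.$$

*If $W\mathbf 1\in\operatorname{Col}(R)$, then $\hat\beta$ is unbiased for each fixed $\varepsilon$.*

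Solving (3) to a fixed tolerance $\eta$ gives the factor $\pi/2+O(\eta)$ in expected polynomial time (Appendix A.3).

### 3.3 The Limit of Efficient Design

One might hope to lower $\pi/2$ with another relaxation, rounding scheme or estimator. None of these can do so on all networks.

**Theorem 3.** *Fix $p\in[1,\infty]$, rational or infinite, and $1\le c<\pi/2$. Restrict attention to rational $W\ge0$ with rows summing to one, and $R=\mathbf 1$.*

*(a) Unless P = NP, no polynomial-time algorithm returns a number in $[\mathcal R^*,c\mathcal R^*]$ for every such $W$.*

*(b) Unless RP = NP, no randomized algorithm with expected polynomial running time draws $g$ from a design with $\mathcal R(\delta)\le c\mathcal R^*$ for every such $W$.*

Part (b) places no computational limit on the estimator. By Corollary 1, part (a) also applies to BHM's approximate criterion.

Finite $p$ is the difficult case. At $p=\infty$ one good assignment suffices, so a reduction only has to hide one. At finite $p$ the errors concentrate in the direction of any single assignment, and a good design must mix over many. The proof therefore constructs a distribution of assignments whose covariance is easy to compute although the assignments are hard to find.

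### 3.4 Asymptotic Normality and Inference

For inference I take $p<\infty$ and use the recentered procedure, in which $A=\frac12M_RW$, $g=(\mathbf 1+s)/2$ and $z=S^{\alpha-1}As$, with $C$, $S$ and $J$ built from this $A$. Without tilting, this is BHM's procedure. With tilting and $W\mathbf 1\in\operatorname{Col}(R)$, it is that of Theorem 2.

Write $z'\varepsilon=b's$, where $b=A'S^{\alpha-1}\varepsilon$. Its variance given $\varepsilon$ is $v=\varepsilon'S^{2\alpha-1}\varepsilon$. Let $\hat v$ replace $\varepsilon$ by $y-\hat\beta x$, and define

$$\kappa=\frac{\lambda_{\max}(S)^\alpha}{J},\qquad \chi=\frac{\lambda_{\max}(S)^\alpha\,\varepsilon'S^{\alpha-1}\varepsilon}{v},\qquad m=\frac{\|C^{1/2}\operatorname{diag}(|b_k|)C^{1/2}\|_\infty}{\sqrt v}.$$

Here $\kappa$ is an inverse effective rank, $\chi$ is at most $(\lambda_{\max}(S)/\lambda^+_{\min}(S))^\alpha$ with $\lambda^+_{\min}$ the least positive eigenvalue, and $m$ is a Lindeberg ratio.

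**Theorem 4.** *Consider a sequence of possibly random $(W,R,\varepsilon)$ with $\Pr(v>0)\to1$, $\kappa\to_p0$ and $\chi^{7/2}m\to_p0$. With or without tilting,*

$$J(\hat\beta-\beta)/\sqrt v\Rightarrow\mathcal N(0,1),\qquad \hat v/v\to_p1.$$

This contains BHM's Theorem 2. Their Assumption 1 bounds $\|C\|_\infty$, $\lambda_{\max}(S)$ and $1/\lambda^+_{\min}(S)$. It also makes $J$ and $v$ of order $K$ and gives $\max_k|b_k|=o_p(\sqrt K)$. Hence $\kappa\to_p0$, $\chi=O_p(1)$ and $m\to_p0$.

A footnote in BHM, crediting Lihua Lei, suggests smoothing and the inequality of Chatterjee (2009) to allow slow growth of $\|C\|_\infty$. I use those tools, together with the structure of (4), which avoids any separate restriction on that norm. For example, with $n$ equal groups of arbitrary size, group-average exposure and no controls, $\kappa=1/n$ and $\chi=1$. The condition $m\to0$ is then exactly Lindeberg's condition on the group sums of the errors.

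## 4 Conclusion

With a single exposure, the trace criterion for spillover experiments gives the exact minimax risk over all designs and estimators. Tilting carries finite-sample guarantees to designs that can be computed, at the smallest worst-case loss that efficient computation allows.

Three limits remain. The lower bounds use stochastic errors, which (2) permits, and a class of fixed errors could have a smaller risk. The hardness result concerns worst-case networks, and BHM report much smaller rounding losses in their applications. With direct effects, Theorem 1′ gives the exact value but no efficient algorithm.

## Appendix A: Proofs of Main Results

### A.1 Proposition 1, Theorem 1 and Corollary 1

The following lower bound uses the notation of Section 2.4.

**Lemma A1.** *For every $\delta$ and $\Omega\in\mathcal O$, $\mathcal R(\delta)\ge\mathbb E_\delta[v_\Omega(g)]$. If $H=R$ and $\bar x(g)\in\operatorname{Col}(\Omega)$, then $v_\Omega(g)\ge1/(\bar x'\Omega^{-1}\bar x)$.*

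*Proof.* Take $\varepsilon\sim\mathcal N(0,\Omega)$ and the prior $(\beta,\gamma)\sim\mathcal N(0,tI)$. Given $g$, the pair $(\beta,y)$ is centered Gaussian. The best predictor of $\beta$ is thus linear, with mean squared error

$$\min_a\big\{a'\Omega a+t(a'x-1)^2+t|H'a|^2\big\}.$$

This increases in $t$. If its limit is finite, the vectors $(\Omega^{1/2}a_t,a_t'x,H'a_t)$ at the minimizers are bounded. A subsequence converges to some $(e,1,0)$, with $|e|^2$ at most that limit. The range of a linear map is closed, so $e=\Omega^{1/2}a$ for some $a\in\mathcal A(g)$. The limit is therefore at least $v_\Omega(g)$. Worst-case risk is at least Bayes risk, which proves the first claim.

For the second, $a\in\mathcal A(g)$ implies $1=(a'\bar x)^2\le(a'\Omega a)(\bar x'\Omega^{-1}\bar x)$. ∎

**Proposition 1.** Where $Q\neq0$, $\hat\beta[z]-\beta=z'\varepsilon/Q$. So the mean squared error under $\delta^z$ equals $\mathbb E_\delta[(z'\varepsilon)^2\mathbf 1\{Q\ne0\}]/\mathbb E_\delta[Q^2]$. Now use $\mathbb E[Q^2]\ge\mathbb E[Q]^2$. ∎

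**Theorem 1.** Drop the subscript $\delta$. On the support of the design, $\bar x\in\operatorname{Col}(S)\subseteq\operatorname{Col}(M_R)$. Hence $R'z=0$, $Q=\bar x'S^{\alpha-1}\bar x$ and $\mathbb EQ=J$. Also $z=0$ whenever $Q=0$.

(a) The matrix $\Omega=\rho J^{-1/p}S^{1-\alpha}$ has $\|\Omega\|_p=\rho$. Lemma A1 gives

$$\mathcal R(\delta)\ge\rho J^{-1/p}\,\mathbb E[1/Q]=V(\delta)\,\mathbb E[Q]\,\mathbb E[1/Q].$$

Jensen's inequality gives the rest.

(b) Let $1/p+1/q=1$. We have $\mathbb E[zz']=S^{2\alpha-1}$, whose Schatten-$q$ norm is $J^{1/q}$. By duality of Schatten norms, the supremum of $\mathbb E[(z'\varepsilon)^2]$ over (2) is $\rho J^{1/q}=V(\delta)J^2$. Apply the equality case of Proposition 1.

(c) A maximizer $\delta^*$ exists by compactness. Designs with $S_\delta=0$ have infinite risk by Lemma A1. Parts (a) and (b) then give

$$V(\delta^*)\le\mathcal R^*\le V(\delta^*)\,\mathbb E_{\delta^*}[Q]^2/\mathbb E_{\delta^*}[Q^2].$$

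So $Q$ has zero variance, tilting leaves $\delta^*$ unchanged, and equality holds throughout. ∎

**Corollary 1.** Since $S_\delta=\mathrm{Var}_\delta[\bar x]+\mathbb E\bar x\,\mathbb E\bar x'$, we have $V(\delta)\le V^{\rm rec}(\delta)$, strictly if $\mathbb E\bar x\ne0$.

Suppose $W\mathbf 1\in\operatorname{Col}(R)$, so that $\bar x(\mathbf 1-g)=-\bar x(g)$. Replacing $g$ by $\mathbf 1-g$ with probability one half preserves $S_\delta$ and centers $\bar x$. Hence the two minima agree. Any minimizer of $V^{\rm rec}$ therefore minimizes $V$ and has $\mathbb E\bar x=0$, so $z_\delta$ is BHM's instrument. By Theorem 1(c), $\hat\beta-\beta=z_\delta'\varepsilon/J_\delta$, which gives the mean and variance.

Suppose instead that $W\mathbf 1\notin\operatorname{Col}(R)$. By BHM's Proposition 2, applied to $M_RW$, some minimizer of $V^{\rm rec}$ has $\mathbb Eg=\frac12\mathbf 1$. Then $\mathbb E\bar x\neq0$, which gives the strict inequality. For the last bound, draw $g\sim\delta^*$, put $s=2g-\mathbf 1$, and choose uniformly among $0,\mathbf 1,g,\mathbf 1-g$. This design has covariance $(\mathbf 1\mathbf 1'+\mathbb E[ss'])/8\succeq\mathbb E[gg']/4$, so its $V^{\rm rec}$ is at most $4V(\delta^*)$. ∎

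### A.2 Theorem 1′

Lemma A1 gives the lower bound, and both sides of the first formula are infinite if $\mathcal A(g)$ is empty somewhere on the support. Otherwise, an estimator $a(g)'y$ with $a(g)\in\mathcal A(g)$ has risk $\max_{\Omega\in\mathcal O}\mathbb E_\delta[a'\Omega a]$. The expectation is convex in $a$ and linear in $\Omega$, and $\mathcal O$ is compact and convex. Sion's minimax theorem exchanges the infimum over $a$ with the maximum, proving the first formula.

On designs supported where $\mathcal A(g)\ne\emptyset$, the function $\mathbb E_\delta[v_\Omega]$ is linear in $\delta$, and concave and upper semicontinuous in $\Omega$. A second exchange gives the formula for $\mathcal R^*$. ∎

### A.3 Theorem 2

The power series of $\arcsin$ has nonnegative coefficients, so the Schur product theorem gives $\Gamma\succeq\frac2\pi C$ (Nesterov, 1998). Since $\Gamma$ is feasible in (3),

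$$(2/\pi)^\alpha\bar J\le J\le\bar J. \tag{5}$$

**Lemma A2.** *Let $A$ have no zero column, let $p<\infty$, and take $C$ from (4). With $G=AD^{-1}A'$, $B=A'S^{\alpha-1}A$ and $\kappa=\lambda_{\max}(S)^\alpha/J$,*

$$G\preceq\tfrac\pi2J\,S^{1-\alpha},\qquad B\preceq\tfrac\pi2J\,D,\qquad C\preceq\tfrac\pi2\kappa\,D^{-1}.$$

*Proof.* Let $\tau=\operatorname{tr}(G^p)=\operatorname{tr}(M^p)$. Then $ACA'=G^{p+1}/\tau$, so $\bar J=\tau^{1-\alpha}$ and $S\succeq\frac2\pi G^{p+1}/\tau$. The power $1-\alpha=1/(p+1)$ is operator monotone, so $S^{1-\alpha}\succeq(2/\pi)^{1-\alpha}G/\bar J$. With (5), this is the first claim.

Both $G$ and $S$ thus have column space $\operatorname{Col}(A)$. Inverting there gives $B\preceq\frac\pi2JA'G^{-1}A$. The second claim follows because $D^{-1/2}A'G^{-1}AD^{-1/2}$ is a projection. The third follows from

$$\|D^{1/2}CD^{1/2}\|_\infty=\lambda_{\max}(G)^p/\tau\le(\pi/2)^\alpha\lambda_{\max}(S)^\alpha/\bar J\le\tfrac\pi2\kappa.\qquad∎$$

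For $p<\infty$, the lemma gives $0\le Q=s'Bs\le\frac\pi2J$, since $s'Ds=1$. For $p=\infty$, $Q\le|As|^2\le\bar J\le\frac\pi2J$. Step 2 is therefore valid and produces the tilted design. Its acceptance rate is $4\mathbb E[Q^2]/(\pi J)^2\ge4/\pi^2$.

Theorem 1(b), (5), (3) and Theorem 1(c) bound the risk by $\rho J^{-1/\alpha}\le\frac\pi2\rho\bar J^{-1/\alpha}\le\frac\pi2\mathcal R^*$. If $W\mathbf 1\in\operatorname{Col}(R)$, the map $g\mapsto\mathbf 1-g$ preserves the rounded design and $Q$, and negates $z$. So $z/Q$ has mean zero after tilting. ∎

**Approximate Solutions.** Suppose $C$ attains only $(1-\eta)\bar J$ in the concave program (3). Replace it by $(1-\eta)C+\eta I$. The risk bound becomes $(\pi/2+O(\eta))\mathcal R^*$. Since $\Gamma\succeq\frac{2\eta}\pi I$ and $\operatorname{tr}(B\Gamma)=J$, we have $Q\le(K+1)\operatorname{tr}B\le(K+1)\pi J/(2\eta)$. Rejection sampling with this bound takes $O(K^2/\eta^2)$ draws on average.

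### A.4 Theorem 3

I use three published results.

- *PCP theorem* (Arora et al., 1998). For some $\eta_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a fraction $\eta_0$ of the clauses. Each clause may be taken to have three distinct variables. Call these YES and NO formulas.
- *Parallel repetition* (Raz, 1998). If a two-player game has value at most $1-\eta_1$ and answer sets of size at most $L$, its $r$-fold repetition has value at most $c_0^r$, where $c_0<1$ depends only on $\eta_1$ and $L$.
- *Mean central limit theorem* (Goldstein, 2010). A unit-variance sum of independent centered variables is within Wasserstein-1 distance $\sum_i\mathbb E|X_i|^3$ of $\mathcal N(0,1)$. For independent fair signs $\omega_\lambda$, this gives

$$\mathbb E\Big|\sum_\lambda a(\lambda)\omega_\lambda\Big|\le\sqrt{2/\pi}\,|a|_2+|a|_\infty. \tag{6}$$

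The first step makes the pairwise distribution of a random solution known in advance. It combines additive secret sharing with Tseitin's parity equations on a graph.

**Lemma A3.** *A formula can be converted in polynomial time into a list of constraints, each with 29 Boolean variables and $2^{28}$ solutions, such that:*

*(i) for a NO formula, every assignment violates at least a fraction $\eta_0/27$ of the constraints;*

*(ii) for a YES formula, some random assignment satisfies all constraints, and its restriction to the variables of any two constraints (possibly equal) is uniform on their common solutions.*

*Proof.* Work modulo 2. Replace each variable $X$ by three shares $X^1,X^2,X^3$ whose sum represents $X$. Within a clause, let $\hat X^i=X^i$, except that $\hat X^1=X^1+1$ if $X$ appears unnegated. The literal is false exactly when $\sum_i\hat X^i=1$. So a clause on $X,Y,Z$ holds exactly when $\sum_{i,j,k}\hat X^i\hat Y^j\hat Z^k=0$.

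For each clause, form the complete graph on the 27 triples $(i,j,k)$, with a new variable $f_e$ on each edge. At each vertex impose the constraint

$$\sum_{e\ni(i,j,k)}f_e=\hat X^i\hat Y^j\hat Z^k.$$

On a connected graph, such vertex equations are solvable in $f$ if and only if their right sides sum to zero. A violated clause thus forces a violated constraint, proving (i).

For (ii), fix a satisfying assignment. Draw the shares uniformly subject to their sums, and then draw the edge variables uniformly among all solutions. Two constraints involve at most two shares of any variable, so the shares they involve are independent and uniform.

Given all shares, the edge variables in the two constraints are uniform on a projection of an affine space. This projection contains every solution of the two equations. Indeed, after fixing such a solution and deleting the corresponding vertices, each remaining graph is connected and its adjusted right sides sum to zero. The projection therefore depends only on the shares in the two constraints, and its size does not depend on their values. This proves (ii). ∎

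**Lemma A4.** *For each $\eta>0$, a polynomial-time algorithm either correctly rejects a formula as unsatisfiable or returns a rational $K\times K$ correlation matrix $C$ with $C\mathbf 1=0$ and the following properties. For a YES formula, $C=\mathbb E[ss']$ for a random $s\in\{\pm1\}^K$. For a NO formula, the projection $P$ onto $\operatorname{Col}(C)$ satisfies $s'Ps\le(2/\pi+\eta)K$ for every $s\in\{\pm1\}^K$.*

*Proof.* The game below uses the smoothing of Khot (2002). The subspace and the analysis of NO formulas follow Guruswami et al. (2012) and Briët, Regev and Saket (2017). Lemma A3 is what allows $C$ to be computed. Fix $\theta>0$ with $(\sqrt{2/\pi}+3\theta)^2\le2/\pi+\eta$.

*The game.* In the base game, one player receives a uniform constraint and names one of its solutions. The other receives a uniform variable of that constraint and names a bit. They win if the answers agree. For a NO formula the value is at most $1-\eta_0/(27\cdot29)$. Choose a constant $r$ so that the $r$-fold repetition has value below $\theta^6/32$. Put $d=2^{28r}$ and fix an integer $n\ge2r(16d^2/\theta^4)^2$.

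Now give the first player a uniform $n$-tuple $u$ of constraints. Her possible answers, or labels, form the set $L_u$ of $n$-tuples containing one solution of each constraint. Choose $r$ positions uniformly, and replace the constraint in each by a uniform variable from it. The second player receives the resulting tuple $w$. They win if his answer is the restriction $\varphi_{uw}(\lambda)$ of her label $\lambda$. Three facts hold:

1. Each fiber of $\varphi_{uw}$ has at most $d$ elements.
2. Given $u$, two distinct labels have the same image with probability at most $r/n$, because a position where they differ must be chosen.
3. For a NO formula the value is below $\theta^6/32$. Indeed, fixing the chosen positions and the constraints elsewhere yields a strategy for the $r$-fold game.

*The matrix.* Index coordinates by pairs $(u,\omega)$ with $\omega\in\{\pm1\}^{L_u}$. Their number $K$ is polynomial, and a uniform coordinate has uniform $u$. Let $\mathcal H$ be the space of vectors

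$$f(u,\omega)=\sum_{\lambda\in L_u}a_u(\lambda)\,\omega_\lambda$$

for which $b_w(\mu)=\sum_{\lambda:\varphi_{uw}(\lambda)=\mu}a_u(\lambda)$ is the same for all $u$ that can produce $w$. Note that $\mathcal H\perp\mathbf 1$.

Let $\nu_{u\tilde u}$ be the distribution on $L_u\times L_{\tilde u}$ that is independent across positions and, in each position, uniform on the common solutions of the two constraints. Set

$$C_{(u,\omega),(\tilde u,\tilde\omega)}=\sum_{\lambda,\tilde\lambda}\nu_{u\tilde u}(\lambda,\tilde\lambda)\,\omega_\lambda\tilde\omega_{\tilde\lambda}.$$

The algorithm returns $C$ if it is a correlation matrix with $\operatorname{Col}(C)\subseteq\mathcal H$, and rejects otherwise.

*YES formulas.* Draw $n$ independent assignments from Lemma A3(ii), one per position. They give each $u$ a label $\lambda_u$. Put $s(u,\omega)=\omega_{\lambda_u}$. Then $s\in\mathcal H$, since $\varphi_{uw}(\lambda_u)$ depends only on $w$. The pair $(\lambda_u,\lambda_{\tilde u})$ has distribution $\nu_{u\tilde u}$, so $C=\mathbb E[ss']$ and the algorithm does not reject.

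*NO formulas.* Take $f\in\mathcal H$ with $\mathbb E f^2=\mathbb E_u|a_u|_2^2=1$, where expectations are uniform averages. I claim that $\mathbb E_u|a_u|_\infty\le3\theta$.

Suppose not. Call $u$ good if $|a_u|_\infty\ge\theta$ and $|a_u|_2\le1/\theta$. Tuples failing the first condition contribute at most $\theta$ to $\mathbb E_u|a_u|_\infty$. So do those failing the second, since for them $|a_u|_\infty\le\theta|a_u|_2^2$. Good tuples thus contribute more than $\theta$, and have probability at least $\theta^2$.

Fix a good $u$, and call $\lambda$ heavy if $|a_u(\lambda)|\ge\theta/(4d)$. There are at most $16d^2/\theta^4$ heavy labels. By fact 2 and the choice of $n$, the map $\varphi_{uw}$ is injective on them with probability at least $1/2$. By fact 1, the other labels contribute less than $\theta/4$ in absolute value to any $b_w(\mu)$.

When injectivity holds, the list $\{\mu:|b_w(\mu)|\ge\theta/2\}$ therefore contains the image of any label maximizing $|a_u|$. Each member of the list has a preimage with $|a_u(\lambda)|\ge\theta/4$, so there are at most $16/\theta^4$ members. Let the first player name a maximizing label. Let the second name a uniform member of the list, which depends only on $w$. They win with probability at least $\theta^2\cdot\frac12\cdot\theta^4/16$, contradicting fact 3.

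The claim and (6) give $\mathbb E|f|\le(\sqrt{2/\pi}+3\theta)(\mathbb Ef^2)^{1/2}$ on $\mathcal H$. For a sign vector $s$, take $f=Ps\in\mathcal H$. Then $s'Ps/K=\mathbb Ef^2=\mathbb E[sf]\le\mathbb E|f|$, so $s'Ps/K\le(\sqrt{2/\pi}+3\theta)^2$. ∎

**Completing the Proof.** Choose $\eta\in(0,1)$ so small that

$$c_1:=c\Big(\frac{1+\eta}{1-\eta}\Big)^2<c_2:=\frac1{2/\pi+\eta}.$$

Take $C$ and $P$ from Lemma A4. Compute a rational symmetric matrix within $\eta$ of $C^{1/(2p)}$ in operator norm, and multiply it on both sides by the rational matrix $P$. The result $U$ has the same accuracy and satisfies $U\mathbf 1=0$. Set $N=2K$ and

$$W=\frac1K\mathbf 1\mathbf 1'+2A,\qquad A=t\begin{pmatrix}U\\-U\end{pmatrix},$$

with rational $t>0$ small enough that $W\ge0$. The rows of $W$ sum to one. With $R=\mathbf 1$ and $s=2g-\mathbf 1$, we have $\bar x=As$.

Let $r_0=\rho/(K\|AA'\|_p)$, which can be computed to any fixed relative accuracy. Apply Lemma A1 with $\Omega=\rho AA'/\|AA'\|_p$. Since $A'(AA')^{-1}A\preceq P$, every design satisfies

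$$\mathcal R(\delta)\ge r_0\,\mathbb E_\delta[K/(s'Ps)]. \tag{7}$$

For a NO formula, it follows that $\mathcal R^*\ge c_2r_0$.

For a YES formula, use the design with $\mathbb E[ss']=C$. We have $\operatorname{tr}C=K$, $\operatorname{tr}(C^\alpha)\le K$ and $2\alpha\ge1$. The triangle inequality then gives

$$\|U\|_{2p}\le(1+\eta)K^{1/(2p)},\qquad\|UC^{1/2}\|_{2\alpha}\ge(1-\eta)K^{1/(2\alpha)}.$$

By Theorem 1(c) and $1/\alpha=1+1/p$,

$$\mathcal R^*\le V(\delta)=r_0\,\frac{K\|U\|_{2p}^2}{\|UC^{1/2}\|_{2\alpha}^2}\le\frac{c_1}{c}\,r_0.$$

A number in $[\mathcal R^*,c\mathcal R^*]$ thus separates YES from NO formulas, proving (a).

For (b), fix a rational $c_3\in(c_1,c_2)$. Draw $g$ with the supposed algorithm, and accept if $K/(s'Ps)<c_3$. A NO formula is never accepted. For a YES formula, (7) and Markov's inequality give acceptance probability at least $1-c_1/c_3>0$. Truncating long runs and repeating a constant number of times gives an RP algorithm for an NP-hard problem. ∎

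### A.5 Theorem 4

By conditioning and passing to almost surely convergent subsequences, it suffices to treat deterministic $(W,R,\varepsilon)$. I first work under the untilted design, and use Lemma A2 with $\pi/2$ replaced by 2. Write $\xi=C^{1/2}\zeta$ with $\zeta$ standard Gaussian, and let $\phi_t(u)=\tanh(u/t)$. Then $|\phi_t'|\le1/t$, $|\phi_t''|\le1/t^2$ and $\mathbb E(s_k-\phi_t(\xi_k))^2\le t$.

**Denominator.** We have $z'x=s'Bs+s'B\mathbf 1$. Put $\psi=|B^{1/2}s|$ and $\psi_t=|B^{1/2}\phi_t(\xi)|$, so $\mathbb E\psi^2=J$. The bound $B\preceq2JD$ gives $\mathbb E(\psi-\psi_t)^2\le2Jt$. Together with $C\preceq2\kappa D^{-1}$, it shows that $\psi_t$ is Lipschitz in $\zeta$ with squared constant at most $4J\kappa/t^2$.

The Gaussian Poincaré inequality with $t=\kappa^{1/3}$ gives $\mathrm{Var}[\psi]\le12J\kappa^{1/3}$. Hence $s'Bs/J\to_p1$. Also

$$\mathbb E(s'B\mathbf 1)^2=(A\mathbf 1)'S^{2\alpha-1}A\mathbf 1\le\kappa J\,\mathbf 1'B\mathbf 1\le2\kappa J^2.$$

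So $z'x/J\to_p1$. Since $|z'x|\le4J$, the tilting density $(z'x)^2/\mathbb E[(z'x)^2]$ tends to one in $L^1$. The two designs thus merge in total variation, and all limits below hold under both.

**Numerator.** Lemma A2 gives

$$b'D^{-1}b=\varepsilon'S^{\alpha-1}GS^{\alpha-1}\varepsilon\le2\chi v/\kappa.$$

By the Schur product theorem, each entrywise power $C^{\circ j}$, $j\ge1$, satisfies $C^{\circ j}\preceq(2\kappa D^{-1})\circ C^{\circ(j-1)}=2\kappa D^{-1}$. Thus $b'C^{\circ j}b\le4\chi v$.

Let $F=\sum_kb_k\phi_t(\xi_k)$, and let $h_j$ be the coefficients of $\operatorname{sign}-\phi_t$ in the orthonormal Hermite basis. Then $\mathbb EF=0$ and

$$\mathbb E(b's-F)^2=\sum_{j\ge1}h_j^2\,b'C^{\circ j}b\le4\chi vt.$$

As a function of $\zeta$, $F$ satisfies $|\nabla F|^2\le4\chi v/t^2$ and $\|\nabla^2F\|_\infty\le m\sqrt v/t^2$. Chatterjee (2009, Theorem 2.2) bounds the total variation distance from $F$ to the normal distribution with the same mean and variance by

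$$\frac{2\sqrt5\,(\mathbb E|\nabla F|^4)^{1/4}(\mathbb E\|\nabla^2F\|_\infty^4)^{1/4}}{\mathrm{Var}[F]}\le\frac{4\sqrt5\,\sqrt\chi\,m}{t^3}\cdot\frac v{\mathrm{Var}[F]}.$$

Take $t=\theta/\chi$ with $\theta=(\chi^{7/2}m)^{1/4}\to0$. Then $\mathbb E(b's-F)^2\le4\theta v$, so $\mathrm{Var}[F]/v\to1$ and the last bound is $O(\theta)$. Hence $b's/\sqrt v\Rightarrow\mathcal N(0,1)$. Since $\hat\beta-\beta=b's/z'x$, the first claim follows.

**Standard Error.** We have $S^{2\alpha-1}R=0$ and $\bar x=A(s+\mathbf 1)$, so

$$\bar x'S^{2\alpha-1}\bar x\le\kappa J\,(s+\mathbf 1)'B(s+\mathbf 1)\le8\kappa J^2.$$

The triangle inequality gives $|\sqrt{\hat v}-\sqrt v|\le\sqrt{8\kappa}\,J|\hat\beta-\beta|=o_p(\sqrt v)$. ∎
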